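\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.2in,8.5in},centering]{geometry}
\swapnumbers
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{A phase transition for graph-Laplacian priors\\ in the current status continuous mark model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
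\maketitle

\begin{abstract}
For current status data with a continuous mark, Jongbloed, van der Meulen and Pang proposed a histogram prior whose log-heights are Gaussian with a graph-Laplacian precision matrix, and used it with far more bins than observations. We show that the validity of this practice undergoes a phase transition in the variance parameter $\tau$. If $\tau<8\pi$, the posterior for the joint distribution function is consistent however fast the grid is refined. If $\tau>8\pi$, it is consistent with $o(n^2)$ bins, but for every positive continuous true density it is inconsistent for some inspection density and some grid with of order $n^2$ bins. The value $8\pi$ is the freezing point of the planar Gaussian free field. The same dichotomy holds for hyperpriors on $\tau$, according to the lower end of their support. With an exponential hyperprior, the posterior contracts in supremum norm at rate $(n/\log n)^{-\rho/(3\rho+3)}$ on all square grids with at least $n$ bins, without knowledge of the H\"older exponent $\rho$. In contrast, no hyperprior makes the symmetric Dirichlet prior consistent on very fine grids.
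\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
A subject is inspected once, at a random time $T$. The inspection reveals whether an event, such as an infection, has already happened. If it has, a real-valued characteristic of the event, called its mark, is recorded too. Write $X$ for the event time and $Y>0$ for the mark. One observes $W=(T,Z)$ with $Z=Y\ind\{X\le T\}$, where $T$ has density $g$ and is independent of $(X,Y)$. The aim is to recover the distribution function $F_0$ of $(X,Y)$ from independent copies $\cD_n=(W_1,\dots,W_n)$. Such data arise in vaccine trials (Hudgens, Maathuis and Gilbert, 2007).

Jongbloed, van der Meulen and Pang (2019), henceforth JMP, introduced two histogram priors for this problem: a Dirichlet prior and a logistic-normal graph-Laplacian (LNGL) prior. Their theorem needs a number of bins that is tuned to the unknown smoothness and is much smaller than $n$. Their practical proposal is to take very many bins and leave all regularisation to the LNGL-prior. One of their experiments has $200$ observations and $20{,}000$ bins. On fine grids they found the LNGL-posterior stable and the Dirichlet posterior poor. This paper asks whether the LNGL-prior really removes the need to choose the grid.

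\subsection{Related literature}
Some regularisation in the mark is needed in this model. Maathuis and Wellner (2008) showed that the nonparametric maximum likelihood estimator is inconsistent and can be repaired by grouping the marks. Groeneboom, Jongbloed and Witte (2012a,b) obtained consistent estimators by smoothing. For $\rho$-H\"older densities and tuned grids, JMP obtained the pointwise posterior rate $(n/\log n)^{-\rho/(3\rho+6)}$. For bivariate right-censored data, an example of Pruitt shows that a Dirichlet process posterior can be inconsistent; see Ghosh et al.\ (2006).

The Gaussian vector behind the LNGL-prior is essentially the intrinsic autoregression of spatial statistics, whose continuum limit in the plane is not a function (Besag and Mondal, 2005). Kirichenko and van Zanten (2017) derived rates for graph-Laplacian priors with an observation at each vertex. Katsevich (2026) treats joint limits in grid size and information in one dimension, where the limiting prior does live on functions.

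In probability the same vector is called the discrete Gaussian free field. With zero boundary values and in our normalisation, its normalised exponential converges to a non-atomic multiplicative chaos if $\tau<8\pi$ (Rhodes and Vargas, 2014, Theorem 5.12). It converges to a purely atomic measure if $\tau>8\pi$ (Biskup and Louidor, 2018, Corollary 2.7). These results describe typical draws from the prior. They do not decide consistency, which depends on events of vanishing prior probability, and we do not use them in the proofs.

\subsection{Contribution}
Our main result, Theorem \ref{thm:main}, shows that the LNGL-posterior is consistent along every refining sequence of grids if $\tau<8\pi$, and that this fails if $\tau>8\pi$. The failure occurs at every positive continuous density, including the uniform one. The smallest number of bins at which it can occur is of order $n^2$. We know of no earlier consistency threshold of this kind.

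Theorem \ref{thm:rate} concerns the hierarchical prior that JMP implemented. It gives a faster rate than theirs, in a stronger norm, with no tuning and no upper bound on the number of bins. Theorem \ref{thm:dir} shows that the Dirichlet prior has no such property.

Below the threshold, we integrate out the fine scales of the field and bound the marginal likelihood by the FKG inequality. Above it, we derive two incompatible consequences of consistency: the posterior mass must sit in heavy bins, and it must be spread evenly along the rows of the grid.

\subsection{Outline}
Section \ref{sec:model} defines the likelihood and the prior. Section \ref{sec:main} states the results for the LNGL-prior and reduces them to six lemmas, proved in Section \ref{sec:proofs}. Section \ref{sec:dir} treats the Dirichlet prior and Section \ref{sec:disc} lists what remains open. A moment bound is proved in the appendix.

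\subsection{Notation}
Positive constants $c,C$ may change from line to line and never depend on the sample size or the grid. The distribution function of a density $f$ is $F$. We write $\log^\pm x=\max(\pm\log x,0)$, $KL$ for Kullback--Leibler divergence, and $\|V\|_p=(E|V|^p)^{1/p}$, also for $p<1$. The law of the data under $f$ is $\PP_f$, and $\PP_0=\PP_{f_0}$. The symbols $\PP$ and $\EE$ without subscript refer to data from $\PP_0$ together with one draw from the posterior.

\section{Likelihood and prior specification}\label{sec:model}

\subsection{Likelihood}
After rescaling the axes, $(X,Y)$ takes values in $\cM=[0,1]^2$. For a function $u$ on $\cM$, extended by zero, put
\[
S_u(t,y)=\int_0^tu(x,y)\dd x,\qquad
A_{(t,z)}u=\begin{cases}S_u(t,z),&z>0,\\ \int_t^\infty\!\int_0^1u(x,y)\dd y\dd x,&z=0,\end{cases}
\]
and let $S_0=S_{f_0}$. One observation has likelihood $g(T)A_Wf$. We denote by $\pi_W$ the true conditional law of $(X,Y)$ given $W$. Thus $\int (u/f_0)\dd\pi_W=A_Wu/A_Wf_0$, and $\EE_0\pi_W$ has density $f_0$.

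For a prior $\Pi_n$, define the marginal likelihood ratio and its deficit by
\[
\cE_n=\int\prod_{i=1}^n\frac{A_{W_i}f}{A_{W_i}f_0}\dd\Pi_n(f),\qquad \Lambda_n=\log^-\cE_n .
\]
Since $\EE_0\cE_n\le1$, we have $\EE_0\Lambda_n\le1-\EE_0\log\cE_n$.

\subsection{Prior specification}
Divide $\cM$ into $m\times m$ equal cells, where $m=m_n$. A row consists of the cells with the same range of marks. Vectors indexed by cells are identified with step functions, and smooth functions are turned into vectors by evaluation at the cell centres. Let $\mathcal L$ be the Laplacian of the nearest-neighbour graph on the cells, so that $h^T\mathcal Lh$ is the sum of $(h_v-h_{v'})^2$ over its edges. Put $\Upsilon=\mathcal L+m^{-4}I$. The LNGL-prior is
\[
\tau\sim\varpi,\qquad H\mid\tau\sim N(0,\tau\Upsilon^{-1}),\qquad f=e^H\Big/\int_\cM e^H .
\]
The mass of cell $v$ is $\theta_v=m^{-2}f(v)$. The hyperprior $\varpi$ is a fixed probability measure on $(0,\infty)$, possibly a point mass, and
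\[
\tau_*=\inf\operatorname{supp}\varpi .
\]
Our $\tau$ is a variance, as in the algorithms of JMP. In their Section 2.2 the letter denotes its reciprocal.

\begin{rem}
For $4\pi<\tau<8\pi$ the limiting chaos is carried by a set of dimension $2-\tau/(4\pi)<1$. Its mark distribution is then singular, so the law of the data is at infinite Kullback--Leibler divergence from the truth. This is why, on fine grids, we work directly with $\Lambda_n$ rather than with a prior mass condition.
\end{rem}

\section{Posterior consistency and contraction}\label{sec:main}

The following two assumptions are in force throughout.

\begin{ass}
The density $f_0$ is continuous on $\cM$, and $0<\ul M\le f_0\le\ol M$ there.
\end{ass}

\begin{ass}
The density $g$ on $[0,\infty)$ satisfies $0<\ul K\le g\le\ol K<\infty$ on $(0,1)$.
\end{ass}

We call the posterior \emph{consistent} if $\EE_0\Pi_n(\|F-F_0\|_\infty>\eps\mid\cD_n)\to0$ for every $\eps>0$. As $F_0$ is continuous, this is equivalent to consistency at every point. For $0<q\le1/4$, \emph{design $q$} denotes the following inspection density and grid:
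\[
g=2(1-q)\ind_{[0,1/2]}+2q\ind_{(1/2,1]},\qquad m_n=2\lceil qn/2\rceil .
\]

\begin{thm}\label{thm:main}
Consider the LNGL-prior.
\begin{enumerate}
\item[(a)] If $m_n\to\infty$ and $m_n=o(n)$, the posterior is consistent for every $\varpi$.
\item[(b)] If $\tau_*<8\pi$, the posterior is consistent for every sequence $m_n\to\infty$.
\item[(c)] If $\tau_*>8\pi$, then for every $f_0$ the posterior is inconsistent in design $q$ for all sufficiently small $q$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:rate}
Suppose that $\varpi([t,2t])\ge ct^C$ for all small $t$, as holds for exponential and Gamma hyperpriors. Let $f_0$ be $\rho$-H\"older with $0<\rho\le1$, and put $\eta_n=(n/\log n)^{-\rho/(3\rho+3)}$. Then, for all sequences $m_n\ge\sqrt n$ and $M_n\to\infty$,
\[
\EE_0\Pi_n\bigl(\|F-F_0\|_\infty>M_n\eta_n\mid\cD_n\bigr)\to0 .
\]
\end{thm}

The positive statements follow from a test and three bounds on $\Lambda_n$.

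\begin{lem}\label{lem:test}
For each integer $K\ge2$ there is a test $\Phi$ with $\EE_0\Phi\le2K^2e^{-cn/K^3}$, such that $\EE_f(1-\Phi)\le2e^{-cn/K^3}$ for every density $f$ on $\cM$ with $\|F-F_0\|_\infty>C/K$.
\end{lem}

\begin{lem}\label{lem:coarse}
For every $\eps>0$ there are $C_\eps$ and $m_\eps$, depending only on $\eps,f_0,\ol K$ and $\varpi$, such that $\EE_0\Lambda_n\le\eps n+C_\eps m$ whenever $m\ge m_\eps$.
\end{lem}

\begin{lem}\label{lem:sub}
If $\tau_*<8\pi$ and $m_n\ge n^{9/16}$, then $\Lambda_n/n\to0$ in $\PP_0$-probability.
\end{lem}

\begin{lem}\label{lem:small}
Under the conditions of Theorem \ref{thm:rate}, $\EE_0\Lambda_n\le Cn\eta_n^3$.
\end{lem}

For the negative statement, let $\cR=[5/8,7/8]\times[1/8,7/8]$, and write $v\in\cR$ if the centre of cell $v$ lies in $\cR$.

\begin{lem}\label{lem:atoms}
Let $\tau_*>8\pi$ and $\eps>0$. There is $\delta>0$, depending only on $\tau_*$ and $\eps$, such that consistency in design $q$ implies
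\[
\limsup_{n\to\infty}\EE\sum_{v\in\cR}\theta_v\ind\{\theta_v\le\delta/m\}\le\eps .
\]
\end{lem}

\begin{lem}\label{lem:noatoms}
Let $\tau_*>0$, and suppose that the posterior is consistent in design $q$ for all $q$ in a sequence tending to zero. Then, along that sequence and for every $\delta>0$,
\[
\lim_{q\to0}\liminf_{n\to\infty}\EE\sum_{v\in\cR}\theta_v\ind\{\theta_v>\delta/m\}=0 .
\]
\end{lem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rate}]
For any set $U$ of densities, test $\Phi$ and $x>0$, Bayes' formula and Fubini's theorem give the familiar bound
\begin{equation}\label{eq:basic}
\EE_0\Pi_n(U\mid\cD_n)\le\EE_0\Phi+\PP_0(\Lambda_n>x)+e^x\sup_{f\in U}\EE_f(1-\Phi);
\end{equation}
compare Ghosal and van der Vaart (2017, Chapters 6 and 8). By Lemma \ref{lem:test}, the posterior is therefore consistent whenever $\Lambda_n/n\to0$ in probability. Part (a) follows from Lemma \ref{lem:coarse}. For (b), use Lemma \ref{lem:coarse} for those $n$ with $m_n<n^{9/16}$ and Lemma \ref{lem:sub} for the others.

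For Theorem \ref{thm:rate} we may assume $M_n\eta_n\to0$. Apply \eqref{eq:basic} with $K=\lceil C/(M_n\eta_n)\rceil$ and $x=M_nn\eta_n^3$, and use Lemma \ref{lem:small} and Markov's inequality.

If (c) were false, Lemmas \ref{lem:atoms} and \ref{lem:noatoms} would both apply along a sequence $q\to0$. Take $\eps=\frac13\int_\cR f_0$. For small $q$ they give $\liminf_n\EE\sum_{v\in\cR}\theta_v\le2\eps$, whereas consistency makes the limit equal to $3\eps$.
\end{proof}

\section{Proof of Lemmas}\label{sec:proofs}

\subsection{Preliminaries}
We use three classical inequalities.
\begin{itemize}
\item \emph{FKG} (Fortuin, Kasteleyn and Ginibre, 1971; for densities, Karlin and Rinott, 1980). Let $p$ be a smooth positive density on $\mathbb R^k$ with $\partial_i\partial_j\log p\ge0$ for $i\ne j$. Then $E[V_1V_2]\ge EV_1\,EV_2$ for nonnegative functions $V_1,V_2$ that are both increasing or both decreasing.
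\item \emph{\v Sid\'ak} (1967). For centred jointly Gaussian $V_i$, we have $P(|V_i|\le a_i\text{ for all }i)\ge\prod_iP(|V_i|\le a_i)$.
\item For probability measures $\nu$ and $\Pi$,
\begin{equation}\label{eq:var}
\log\int e^\ell\dd\Pi\ge\int\ell\dd\nu-KL(\nu,\Pi).
\end{equation}
\end{itemize}

The eigenvectors of $\Upsilon$ are $\cos(\pi j_1x)\cos(\pi j_2y)$ for $\bj\in\{0,\dots,m-1\}^2$. After normalisation their entries are bounded by $2/m$, and the eigenvalues satisfy $\lambda_{\bj}\ge4|\bj|^2/m^2$. Hence, for cells at lattice distance $\ell\ge1$,
\begin{equation}\label{eq:incr}
\operatorname{Var}(H_v-H_{v'}\mid\tau)\le C\tau\sum_{\bj\ne0}|\bj|^{-2}\min(1,|\bj|^2\ell^2/m^2)\le C\tau\log(1+\ell).
\end{equation}

For $1\le R\le m$ let $G_R=(\Upsilon+R^2m^{-2}I)^{-1}$. Its analogue on $\mathbb Z^2$ is $\Gamma_R(z)=\int_0^\infty e^{-t(R^2m^{-2}+m^{-4})}p_t(z)\dd t$, where $p_t$ is the lattice heat kernel. The standard estimates (see Lawler and Limic, 2010)
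\[
p_t(z)=(4\pi t)^{-1}e^{-|z|^2/(4t)}+O(t^{-2}),\qquad p_t(z)\le C(1+t)^{-1}e^{-c\min(|z|^2/t,|z|)}
\]
give $\Gamma_R(z)=\frac1{2\pi}\log^+\frac m{R(|z|\vee1)}+O(e^{-cR|z|/m})$. The matrix $G_R$ is obtained by summing $\Gamma_R$ over mirror images in the sides of $\cM$. Write $|\bx|_m=|\bx|\vee m^{-1}$, and let $d(\bx)$ be the distance from $\bx$ to $\partial\cM$. For $\bx,\by\in\cM$ we get
\begin{align}
0\le G_R(\bx,\by)&=\frac1{2\pi}\sum_{\by'}\log^+\frac1{R|\bx-\by'|_m}+O(e^{-cR|\bx-\by|}),\label{eq:G1}\\
0\le G_R(\bx,\bx)-\Gamma_R(0)&=\frac1{2\pi}\sum_{\bx'\ne\bx}\log^+\frac1{R|\bx-\bx'|_m}+O(e^{-cRd(\bx)}),\label{eq:G2}
\end{align}
where $\by'$ runs through $\by$ and its images, and likewise $\bx'$.

Now fix $\tau$ and put $c_R=\tau\Gamma_R(0)/2$. Decompose $H=\bar H+\xi$ into independent centred Gaussian vectors, where the fine part $\xi$ has covariance $\tau G_R$. The coarse part $\bar H$ has covariance $\tau R^2m^{-2}\Upsilon^{-1}G_R$, and hence precision $\tau^{-1}(\Upsilon+m^2R^{-2}\Upsilon^2)$. If the extension of $\psi$ by reflection in the sides of $\cM$ is $C^2$, Taylor's formula gives
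\begin{equation}\label{eq:CM}
\psi^T(\Upsilon+m^2R^{-2}\Upsilon^2)\psi\le C\bigl(\|\psi\|_\infty^2+\|\nabla\psi\|_\infty^2+R^{-2}\|\nabla^2\psi\|_\infty^2\bigr).
\end{equation}
Let $E_\xi$ denote integration over $\xi$ alone. Put $w=e^{\bar H}$ and $\mu=we^{\xi-c_R}$, and define
\[
\cZ=E_\xi e^{-n\int\mu},\qquad U_{\bx}=n\int\mu(\by)\bigl(e^{\tau G_R(\bx,\by)}-1\bigr)\dd\by,\qquad k(\bx)=E_\xi e^{-U_{\bx}}.
\]
Finally, let $\cE_n^\tau$ be the value of $\cE_n$ for the prior with this fixed $\tau$.

\begin{lem}\label{lem:fkg}
Let $\nu$ be a Gaussian law for $\bar H$. Let $KL^*$ be its divergence from the prior law of $\bar H$, after both are projected on the orthogonal complement of the constant vectors. Then
\[
\log\cE_n^\tau\ge-KL^*+n+E_\nu\log\cZ+\sum_{i=1}^nE_\nu\log\varrho_{W_i},\qquad\text{where }\varrho_W=\int\frac{wk}{f_0}\dd\pi_W .
\]
\end{lem}

\begin{proof}
Fix $\bar H$, and let $Q$ be the law of $\xi$ reweighted by $e^{-n\int\mu}/\cZ$. The off-diagonal entries of $G_R^{-1}$ are nonpositive, and the weight is a product over cells. So FKG applies both to the law of $\xi$ and to $Q$. Since $f=\mu/\int\mu$ and $x^{-n}\ge e^{n-nx}$,
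\[
E_\xi\prod_iA_{W_i}f\ge e^n\cZ\,E_Q\prod_iA_{W_i}\mu\ge e^n\cZ\prod_iA_{W_i}(E_Q\mu).
\]
Weighting by $e^{\xi(\bx)}$ shifts the mean of $\xi$ by $\tau G_R(\bx,\cdot)$. By \eqref{eq:G2} and FKG,
\[
E_Q\mu(\bx)=w(\bx)e^{\tau G_R(\bx,\bx)/2-c_R}\,\cZ^{-1}E_\xi\bigl[e^{-n\int\mu}e^{-U_{\bx}}\bigr]\ge w(\bx)k(\bx).
\]
The quantity $E_\xi\prod_iA_{W_i}f$ depends on $\bar H$ only through its projection. Now apply \eqref{eq:var}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}
We use the local frequencies of JMP, simultaneously over a grid. For $1\le j,l\le K$ let $E_{jl}=\{(j-1)/K<T\le j/K,\ 0<Z\le l/K\}$. Then
\[
\PP_f(E_{jl})=\int_{(j-1)/K}^{j/K}g(t)F(t,l/K)\dd t\le\ol K/K .
\]
Reject if the empirical frequency of some $E_{jl}$ differs from $\PP_0(E_{jl})$ by more than $K^{-2}$. Bernstein's inequality gives the bound under $f_0$, and also under every $f$ with $\max_{j,l}|\PP_f(E_{jl})-\PP_0(E_{jl})|>2K^{-2}$.

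For any other $f$ and all $j,l$, some $t\in[(j-1)/K,j/K]$ has $|F-F_0|(t,l/K)\le2/(\ul KK)$. As $F$ is monotone and $F_0$ is Lipschitz, $|F-F_0|\le C/K$ on $[0,1-1/K]\times[0,1]$. The remaining strip then has $f$-mass at most $C/K$, so the bound extends to $\cM$.\qed

\subsection{Proof of Lemma \ref{lem:coarse}}
We place nearly all mass on a bounded number of columns, which has prior cost of order $m$. Fix a compact interval $I\subset(0,\infty)$ with $\varpi(I)>0$, and let $\tau\in I$. We may assume that $\eps$ is small.

\medskip\noindent{\bf Step 1: approximation.}
Choose a smooth $\psi_1$ with $|\psi_1-\log f_0|\le\eps$. For $j=0,\dots,J$ select a column of cells containing the abscissa $j/J$. Let $v'$ be the selected cell nearest to $v$ in its row, and $\ell_v$ its lattice distance from $v$. Let $o$ be the lower left cell. Define
\[
\psi_v=\psi_1(v)-2B\log(1+\ell_v),\qquad \mathcal H=\{h:|h_v-h_o|\le\eps+B\log(1+\ell_v)\text{ for all }v\}.
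\]
Suppose $H-\psi\in\mathcal H$. Up to a common factor, $e^{H_v}$ is within a factor $e^{2\eps}$ of $f_0(v)$ on selected cells, and is at most $C(1+\ell_v)^{-B}$ elsewhere. Take $B$ and $J$ large, depending on $\eps$, and then $m$ large. By Riemann approximation, $f\ge(1-C\eps)(m/J)f_0(j/J,y)$ on the $j$th selected column.

It follows that $A_Wf\ge(1-C\eps)A_Wf_0$ unless $T\in[0,\eps]\cup[1-\eps,1]$. Since the first and last columns are selected, the selected part of each interval $[0,t]$ or $[1-t,1]$, $t\le1$, has length at least $Jt/(3m)$. So $A_Wf\ge cA_Wf_0$ always, with $c$ independent of $\eps$. Hence $KL(\PP_0,\PP_f)\le C\eps$ for a single observation.

\medskip\noindent{\bf Step 2: prior mass.}
We have $\psi^T\Upsilon\psi\le C_\eps m$, because $\sum\ell^{-2}<\infty$. As $\mathcal H$ is symmetric, shifting the Gaussian density gives $P(H-\psi\in\mathcal H)\ge e^{-C_\eps m}P(H\in\mathcal H)$. The event $H\in\mathcal H$ is implied by the following constraints, whose probabilities we bound by \eqref{eq:incr}.
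\begin{enumerate}
\item The bottom cell $v$ of each selected column has $|H_v-H_o|\le\eps/2$. Each constraint has probability at least $c\eps/\sqrt{\log m}$.
\item Number the cells of a selected column $0,\dots,m-1$. If $i$ is an odd multiple of $2^r$, then $|H_i-H_{i-2^r}|\le\eps2^{-r-2}$. There are at most $m2^{-r}$ such $i$, and each constraint has probability at least $c\eps4^{-r}$.
\item Every other cell has $|H_v-H_{v'}|\le B\log(1+\ell_v)$. For large $B$ this has probability at least $1-(1+\ell_v)^{-2}$.
\end{enumerate}
\v Sid\'ak's inequality gives $P(H\in\mathcal H)\ge e^{-C_\eps m}$. Apply \eqref{eq:var} with $\nu$ equal to the prior conditioned on $\{\tau\in I,\ H-\psi\in\mathcal H\}$. This yields $-\EE_0\log\cE_n\le C\eps n+C_\eps m$, which proves the lemma after renaming $\eps$.\qed

\subsection{Proof of Lemma \ref{lem:sub}}
It suffices to treat a fixed $\tau<8\pi$. Indeed,
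\[
\cE_n\ge e^{-\eps n}\,\varpi\{\tau<8\pi:\cE_n^\tau\ge e^{-\eps n}\},
\]
and the last factor then converges in mean to $\varpi((0,8\pi))>0$.

Put $\gamma^2=\tau/(2\pi)<4$, and choose $p\in(0,1/2]$ with $\vartheta=2-(1+p)\gamma^2/2>0$. Set
\[
\alpha=\vartheta/128,\qquad L=n^{1/2-\alpha},\qquad R=n^{9/16},\qquad r=n^{-17/32},\qquad h=(\log n)^{-4}.
\]
Thus $1/R\ll r\ll n^{-1/2}\ll1/L\ll h$. We apply Lemma \ref{lem:fkg} with a law $\nu$ that suppresses the fluctuations at distances larger than $1/L$.

\medskip\noindent{\bf Step 1: the choice of $\nu$.}
Fix $\eps\in(0,1)$ and a smooth $\psi_1$ with $|\psi_1-\log f_0|\le\eps$. Let $\chi:\cM\to[0,1]$ be smooth, equal to $0$ on $\{d\le2h\}$ and to $1$ on $\{d\ge3h\}$, with first and second derivatives $O(h^{-2})$. Put $\psi=\chi\psi_1-(1-\chi)B\log n$. Here $B$ is a large constant, and the exponents $C$ in the bounds $n^{C-B}$ below do not depend on it.

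Let $\nu$ be the law of $\psi+\zeta-(c_L-c_R)$, where $\zeta$ is centred Gaussian with covariance
\[
\Sigma_\zeta=\tau R^2m^{-2}G_LG_R=\frac{\tau}{1-L^2/R^2}\,(G_L-G_R).
\]
By \eqref{eq:G1}, the entries of $\Sigma_\zeta$ lie between $0$ and $C\log n$. So the covariance $\Sigma$ of $\zeta+\xi$ satisfies $\tau G_L\le\Sigma\le\tau G_L+o(1)$ entrywise. Lemma \ref{lem:moments} therefore applies to $\zeta+\xi$ with parameter $L$, and to $\xi$ with parameter $R$. Note that $\mu=e^\psi e^{\zeta+\xi-c_L}$. By \eqref{eq:G2},
\begin{equation}\label{eq:Ew}
E_\nu w=(1+o(1))e^\psi\ \text{ on }\{d\ge h\},\qquad E_\nu w\le n^{C-B}\ \text{ on }\{d\le h\}.
\end{equation}

In the direction of eigenvector $\bj\neq0$, the prior variance of $\bar H$ is $1+u_{\bj}$ times its variance under $\nu$, where $0\le u_{\bj}\le L^2/|\bj|^2$. With \eqref{eq:CM} this gives
\[
KL^*\le\sum_{\bj\ne0}\min\{\log(1+u_{\bj}),u_{\bj}^2\}+(\log n)^C\le CL^2=o(n).
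\]

\medskip\noindent{\bf Step 2: the term $\cZ$.}
The map $V\mapsto\log E_\xi e^{-V}$ is convex, and $1-e^{-x}\le x^p$. So for $V\ge0$ with $\|E_\nu V\|_p<1$,
\begin{equation}\label{eq:conc}
-E_\nu\log E_\xi e^{-V}\le-\log E_\xi e^{-E_\nu V}\le-\log\bigl(1-\|E_\nu V\|_p^p\bigr).
\end{equation}
By FKG and Jensen's inequality,
\[
-\log\cZ\le n\int_{d>h}E_\xi\mu-\log E_\xi\exp\Bigl(-n\int_{d\le h}\mu\Bigr).
\]
The first term has $\nu$-mean at most $ne^{\eps}(1+o(1))$. For large $B$ the second has $\nu$-mean $o(1)$, by \eqref{eq:Ew}, \eqref{eq:conc} and Lemma \ref{lem:moments}(i). Thus $n+E_\nu\log\cZ\ge-2\eps n$ for large $n$.

\medskip\noindent{\bf Step 3: the factor $k$.}
We claim that
\begin{equation}\label{eq:k}
\sup_{d(\bx)\ge n^{-3}}E_\nu[-\log k(\bx)]\to0,\qquad\sup_{d(\bx)\ge4h}E_\nu[w(\bx)(1-k(\bx))]\le Cn^{-c}.
\end{equation}
For $|\by-\bx|>r$ we have $e^{\tau G_R(\bx,\by)}-1\le C\exp(-cn^{1/32})$. By Lemma \ref{lem:moments}(i) and the subadditivity of $\|\cdot\|_p^p$, this region contributes less than any power of $n$ to the norms below. We may restrict all integrals to $|\by-\bx|\le r$.

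For the first claim it suffices, by \eqref{eq:conc}, to show that $\|E_\nu U_{\bx}\|_p\to0$ uniformly. Suppose first that $d(\bx)\ge h/2$, and use $E_\nu w\le C$. The disc of radius $1/R$ contributes at most $CnR^{-2}$ by Lemma \ref{lem:moments}(ii), and the rest has mean at most $Cnr^2$. Both tend to zero. Suppose next that $n^{-3}\le d(\bx)<h/2$. Then $E_\nu w\le n^{C-B}$ on the whole region of integration. Use Lemma \ref{lem:moments}(ii) on the disc of radius $n^{-3}/2$. Outside that disc, use $e^{\tau G_R}\le n^C$ and part (i). The result is a bound $n^{C-B}$.

For the second claim, $1-k(\bx)\le E_\xi U_{\bx}^p$. Weighting by $w(\bx)/E_\nu w(\bx)$ shifts $\zeta$ by $\Sigma_\zeta(\bx,\cdot)$. After this shift, Lemma \ref{lem:moments}(ii) bounds the $p$-norm of $U_{\bx}$, taken jointly over $\zeta$ and $\xi$, by
\[
Cn\Bigl\|\int_{|\by-\bx|\le r}e^{\Sigma(\bx,\by)}e^{\zeta(\by)+\xi(\by)-c_L}\dd\by\Bigr\|_p\le CnL^{-2}(Lr)^\vartheta\le Cn^{-2\alpha}.
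\]

\medskip\noindent{\bf Step 4: averaging over the unobserved event time.}
Call $W$ \emph{exceptional} if $\pi_W(d\ge n^{-3})<1/2$, and \emph{regular} if $\pi_W(d\ge4h)\ge1-\sqrt h$. By Markov's inequality, $W$ is exceptional with probability $O(n^{-3})$ and fails to be regular with probability $O((\log n)^{-2})$.

If $W$ is not exceptional, let $\pi'$ be $\pi_W$ conditioned on $\{d\ge n^{-3}\}$. Jensen's inequality gives
\begin{equation}\label{eq:crude}
\log^-\varrho_W\le V_1+V_2,\qquad V_1=\log2+\int\Bigl|\log\frac w{f_0}\Bigr|\dd\pi',\quad V_2=-\int\log k\dd\pi'.
\end{equation}
Here $E_\nu V_1^2\le C(\log n)^2$, and $E_\nu V_2=o(1)$ by \eqref{eq:k}, uniformly in $W$.

If $W$ is regular, the first marginal of $\pi_W$ lives on an interval of length at least $4h$ and has density at most $C/h$. Consider $\int_{d\ge4h}(w/f_0)\dd\pi_W$. Its $\nu$-mean is at least $e^{-\eps}-o(1)$. By \eqref{eq:G1}, splitting at $|\bx-\by|=(\log n)^2/L$, its variance is at most
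\[
C\iint_{\{d\ge4h\}^2}\bigl(e^{\Sigma_\zeta}-1\bigr)\dd\pi_W\dd\pi_W\le C\Bigl(\frac RL\Bigr)^{4}\frac{(\log n)^2}{Lh}+\frac Cn\le Cn^{-c},
\]
since $(R/L)^4/L=n^{-1/4+5\alpha}$ and $\alpha\le1/64$. With the second part of \eqref{eq:k}, this gives $\nu(\varrho_W<e^{-2\eps})\le C_\eps n^{-c}$. By \eqref{eq:crude} and Cauchy--Schwarz, $E_\nu\log^-\varrho_W\le2\eps+o(1)$, uniformly over regular $W$.

Insert these bounds in Lemma \ref{lem:fkg}. Observations that are neither regular nor exceptional contribute $O(n/\log n)$ in mean. Hence
\[
\EE_0\bigl[\log^-\cE_n^\tau\,\ind\{\text{no }W_i\text{ is exceptional}\}\bigr]\le(4\eps+o(1))n .
\]
The event has probability tending to one, and $\eps$ was arbitrary.\qed

\subsection{Proof of Lemma \ref{lem:small}}
Put $\delta=(n/\log n)^{-1/(2\rho+2)}$, so that $\delta^{2\rho}=\eta_n^3$ and $m\ge1/\delta$. Let $t=\delta^{2\rho}/\log n$ and $\tau\in[t,2t]$. If $m\ge n^2$, use Lemma \ref{lem:fkg} with $R=n^2$. Otherwise use it with $\bar H=H$, $\xi=0$, $c_R=0$ and $k=1$, for which its proof remains valid; this corresponds to $R=\infty$.

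Extend $\log f_0$ by reflection and convolve it with a smooth radial kernel of width $\delta$. The result $\psi$ satisfies $|\psi-\log f_0|\le C\delta^\rho$, also after discretisation. Moreover $|\nabla\psi|\le C\delta^{\rho-1}$ and $|\nabla^2\psi|\le C\delta^{\rho-2}$. Let $\nu$ be the law of $\psi+\zeta$, where $\zeta$ is a prior draw of $\bar H$ minus its average. By \eqref{eq:CM} and the eigenvector expansion,
\[
KL^*\le C\delta^{2\rho-2}/\tau\le Cn\delta^{2\rho},\qquad\operatorname{Var}\zeta(\bx)\le C\tau\sum_{\bj\ne0}\frac{\min(1,R^2/|\bj|^2)}{|\bj|^2}\le C\delta^{2\rho}.
\]

By \eqref{eq:G2}, $b=E_\xi e^{\xi-c_R}$ satisfies $1\le b\le(e/d)^{C\tau}$. So $\int(b-1)\le C\tau$ and $\int b^2\le C$ for large $n$. Jensen's inequality gives
\[
-E_\nu\log\cZ\le n\int bE_\nu w\le n\int e^\psi+Cn\delta^{2\rho}.
\]
By \eqref{eq:G1}, $\int(e^{\tau G_R(\bx,\by)}-1)^2\dd\by\le CR^{-2}$. Jensen's inequality and Cauchy--Schwarz then give $-E_\nu\log k(\bx)\le E_\nu E_\xi U_{\bx}\le Cn/R\le C/n$. Finally, $\EE_0\log\varrho_W\ge\int f_0\log(wk/f_0)$. Altogether,
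\[
-\EE_0\log\cE_n^\tau\le n\int\Bigl(e^\psi-f_0-f_0\log\frac{e^\psi}{f_0}\Bigr)+Cn\delta^{2\rho}\le Cn\delta^{2\rho}.
\]
By \eqref{eq:var}, averaging over $\tau\in[t,2t]$ adds only $-\log\varpi([t,2t])\le C\log n$.\qed

\subsection{Proof of Lemma \ref{lem:atoms}}
Call an observation \emph{early} if $T_i\le1/2$ and \emph{late} otherwise. Call a cell $v\in\cR$ \emph{light} if $\theta_v\le\delta/m$. We bound the mass of the light cells by raising or lowering the field around them. Constants $c,C$ in this proof depend only on $\tau_*$, and $n$ is large.

\medskip\noindent{\bf Step 1: local changes hardly affect the likelihood.}
For a late observation write $A_{W_i}f=\sum_v\alpha_i(v)\theta_v$ with $\alpha_i\ge0$. Given $H$ and the data, draw independent latent cells $z_i$ with probabilities proportional to $\alpha_i(v)\theta_v$. Conditionally on the data, on $\tau$ and on the latent cells, $H$ has density
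\[
p(H)\propto e^{-H^T\Upsilon H/(2\tau)}\,l(H),\qquad l(H)=\prod_{i\text{ early}}A_{W_i}f\prod_{i\text{ late}}\theta_{z_i}.
\]
For the early observations with $Z_i=0$ put $b_i=A_{W_i}f$. Let $\Omega$ be the event that
\begin{itemize}
\item there are at most $2m$ late observations;
\item all $b_i\ge\ul M/4$, and $|n-\sum_i1/b_i|\le2m$;
\item every axis-parallel square of side $1/50$ in $\cM$ has $f$-mass larger than $1/m$.
\end{itemize}
By consistency and the law of large numbers, $n^{-1}\sum_i1/b_i\to1-q$ in probability, and $\PP(\Omega)\to1$.

Suppose that $H$ is changed only on cells of the right half of $\cM$, none of them latent, and that this multiplies $\int e^H$ by $1+\Delta$. Then $l$ is multiplied by $(1+\Delta)^{-n}\prod_i(1+\Delta/b_i)$. On $\Omega$ this factor is at least $e^{-3}$ if $|\Delta|\le1/m$, because $n/m^2\to0$.

\medskip\noindent{\bf Step 2: the perturbations.}
For $v\in\cR$ let $B_j=B_j(v)$ consist of the cells at lattice $\ell^\infty$-distance less than $2^j$ from $v$. Here $0\le j\le j_1=\lfloor\log_2(m/20)\rfloor$, so these boxes lie in the interior of the right half. Write $\theta(B)=\sum_{v'\in B}\theta_{v'}$, and note that
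\begin{equation}\label{eq:count}
\sum_{v\in\cR}\theta(B_j(v))\le4^{j+1}.
\end{equation}
Let $\phi_j$ equal $1$ at $v$, vanish outside $B_j$, and satisfy $\Upsilon\phi_j=0$ on $B_j\setminus\{v\}$. By the maximum principle, $0\le\phi_j\le1$. Put
\[
\sigma_j=\frac{\tau}{\phi_j^T\Upsilon\phi_j},\qquad D_j=\frac{\phi_j^T\Upsilon H}{\phi_j^T\Upsilon\phi_j}.
\]
Thus $D_j$ measures the height of $H_v$ above the boundary of $B_j$.

The number $\sigma_j/\tau$ is the central diagonal entry of the inverse of $\Upsilon$ restricted to $B_j$. For $\mathcal L$ this entry is the killed Green function $(2\pi)^{-1}\log2^j+O(1)$. The term $m^{-4}I$ changes it by a factor $1+O(m^{-2})$. Since $\tau_*>8\pi$, we can fix $a\in(0,1)$ and $\kappa>0$ with $a^2\tau_*/(4\pi)=2+2\kappa$. Then
\begin{equation}\label{eq:super}
e^{a^2\sigma_j/2}\ge c\,2^{(2+2\kappa)j}\qquad\text{for all }\tau\ge\tau_* .
\end{equation}

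For $i\le j$ we have $\phi_i^T\Upsilon\phi_j=\phi_j^T\Upsilon\phi_j$. So the shift $H\mapsto H+s\phi_j$ adds $s\sigma_i/\sigma_j$ to $D_i$. Suppose that $\Omega$ holds, that $B_j$ contains no latent cell, and that $e^{s\vee0}\theta(B_j)\le1/m$. Then the shift has $|\Delta|\le1/m$, and Step 1 gives
\begin{equation}\label{eq:shift}
p(H+s\phi_j)\ge\exp\Bigl(-3-\frac{sD_j}{\sigma_j}-\frac{s^2}{2\sigma_j}\Bigr)p(H).
\end{equation}

\medskip\noindent{\bf Step 3: a scale for each light cell.}
Put $b=(1-a)/4$. We choose parameters in the following order. First take $s_0$ large. Then take $j_0$ large, in particular so that $\sigma_j\ge s_0/(2b)$ for $j\ge j_0$. Then take $K$ large and put $K'=1+K/(1-2^{-\kappa})$. Finally take $\delta$ small, with $e^{s_0}K'\delta\le1$.

For a light cell $v$, let $J=J(v)$ be the first $j\ge0$ with
\[
\theta(B_{j+1}\setminus B_j)>K2^{-\kappa j}\theta_v .
\]
For $j\le J$ we have $\theta(B_j)\le K'\theta_v\le e^{-s_0}/m$. On $\Omega$ we have $\theta(B_{j_1})>1/m$, so $J$ exists and $J<j_1$.

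\medskip\noindent{\bf Step 4: four classes of light cells.}
We work on $\Omega$ and bound the expected mass of each class under $p$.

\emph{(i) $B_J$ contains a latent cell.} We use the cone argument of Stone (1977). Fix a latent cell $z$ and one of the four closed quadrants at $z$. Among the light cells $v$ in that quadrant with $z\in B_{J(v)}(v)$, take one farthest from $z$ in $\ell^\infty$-distance. Its box $B_J$ contains all the others and has mass at most $K'\delta/m$. With at most $2m$ latent cells, the class has mass at most $8K'\delta$.

\emph{(ii) $J<j_0$.} Here $\theta_v\le K^{-1}2^{\kappa j_0}\theta(B_{j_0}(v))$. By \eqref{eq:count}, the mass is at most $4^{j_0+1}2^{\kappa j_0}/K$.

\emph{(iii) Neither (i) nor (ii) holds, and $D_J\ge a\sigma_J$.} Let $E_{v,j}$ be the event that $\Omega$ holds and $v$ is in this class with $J=j$. Lower the field by taking $s=-a\sigma_j$ in \eqref{eq:shift}. On $E_{v,j}$ this multiplies $p$ by at least $e^{-3+a^2\sigma_j/2}$, and it does not decrease $\theta(B_{j+1}\setminus B_j)$. By translation invariance of Lebesgue measure and \eqref{eq:super},
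\[
E_p[\theta_v\ind_{E_{v,j}}]\le\frac{2^{\kappa j}}KE_p[\theta(B_{j+1}\setminus B_j)\ind_{E_{v,j}}]\le\frac CK\,2^{-(2+\kappa)j}E_p\theta(B_{j+1}(v)).
\]
Summing over $v$ by \eqref{eq:count}, and then over $j$, gives at most $C/K$.

\emph{(iv) Neither (i) nor (ii) holds, and $D_J<a\sigma_J$.} Here we raise the field. This may change $J$, so we distribute each cell over the scales with weights that are stable under the shift. For $j_0\le j<j_1$ put
\[
e_j=\exp\bigl(-b(D_j-a\sigma_j)_+\bigr),\qquad u_j=e_j\prod_{j_0\le i<j}(1-e_i).
\]
For every $H$ and $v$ we have $\sum_ju_j\le1$. In the present class $e_J=1$, so $\sum_{j\le J}u_j=1$. The terms with $D_j>(a+b)\sigma_j$ add up to at most $\sum_{j\ge j_0}e^{-b^2\sigma_j}\le Ce^{-cj_0}$.

For the other terms, let $E'_{v,j}$ be the event that $\Omega$ holds, $v$ is in this class, $j\le J$ and $D_j\le(a+b)\sigma_j$. Take $s=s_0$ in \eqref{eq:shift}. On $E'_{v,j}$ the shift multiplies $p$ by at least $e^{-3-(a+2b)s_0}$ and $\theta_v$ by at least $e^{s_0}/2$. It multiplies $u_j$ by at least $e^{-bs_0}$, because no $e_i$ with $i<j$ increases. Since $1-a-3b=b$,
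\[
\sum_{v,j}E_p[\theta_vu_j\ind_{E'_{v,j}}]\le Ce^{-bs_0}\sum_{v,j}E_p[\theta_vu_j]\le Ce^{-bs_0}.
\]

Adding the four classes, the expected mass of the light cells is at most
\[
\PP(\Omega^c)+Ce^{-bs_0}+Ce^{-cj_0}+\bigl(C+4^{j_0+1}2^{\kappa j_0}\bigr)/K+8K'\delta .
\]
The choices in Step 3 can make each of the last four terms smaller than $\eps/4$, and none of them involves $q$.\qed

\subsection{Proof of Lemma \ref{lem:noatoms}}
Let $n$ run through the infinitely many integers with $m_n=m_{n+1}=m_{n+2}$. Call a quantity \emph{negligible} if it tends to zero when we first take the upper limit of its absolute value in $n$ and then let $q\to0$. A random variable is negligible if all its tail probabilities are. Constants do not depend on $q$, and $o(1)$ refers to $n\to\infty$ with $q$ fixed. Write $\bar S_n$ for the posterior mean of $S_f$ given $\cD_n$, and put $a(y)=S_0(1/2,y)\ge\ul M/2$.

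\medskip\noindent{\bf Step 1: the left half is learned row by row.}
We show that
\begin{equation}\label{eq:left}
\EE\int_0^1\bigl(a(y)-S_f(1/2,y)\bigr)_+\dd y\quad\text{is negligible.}
\end{equation}
Fix $\eps\in(0,1/2)$ and put $h=\eps/\ol M$. Let $U$ be the set of histograms for which the integral exceeds $3\eps$. For $f\in U$ and large $m$, some union $B$ of rows has $\int_B(a-S_f(1/2,\cdot))>2\eps$. By monotonicity in $t$, the event $E_B=\{1/2-h\le T\le1/2,\ Z\in B\setminus\{0\}\}$ satisfies $\PP_f(E_B)\le\PP_0(E_B)-h\eps$.

Reject if the frequency of one of the $2^m$ events $E_B$ is below $\PP_0(E_B)-h\eps/2$. With $\beta=h^2\eps^2/4$, Hoeffding's inequality and \eqref{eq:basic} give
\[
\EE_0\Pi_n(U\mid\cD_n)\le2^me^{-2\beta n}+\PP_0(\Lambda_n>\beta n)+e^{-\beta n}.
\]
As $m/n\to q$, this is negligible by Lemma \ref{lem:coarse}, whose constants are uniform in $q$ because $g\le2$. This proves \eqref{eq:left}.

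\medskip\noindent{\bf Step 2: the posterior mean on the right half.}
Let $\varphi_0=\ind\{x\le1/2\}$. Let $\varphi\ge\varphi_0$ equal $1$ for $x\le1/2$, decrease linearly to $0$ at $x=1/2+n^{-1/2}$, and vanish thereafter. Then $\varphi^T\Upsilon\varphi=O(\sqrt n)$. Consider the posterior for $n+1$ observations. Integration by parts in the direction $\varphi$ gives
\begin{equation}\label{eq:ibp}
\EE\Bigl[\sum_{i=1}^{n+1}\frac{A_{W_i}(\varphi f)}{A_{W_i}f}-(n+1)\int\varphi f\Bigr]=\EE\bigl[\varphi^T\Upsilon H/\tau\bigr].
\end{equation}
Under the prior, $\varphi^T\Upsilon H/\tau$ is conditionally centred Gaussian with variance at most $\varphi^T\Upsilon\varphi/\tau_*$. Since $f\le m^2$, the divergence of the posterior from the prior is at most $(n+1)\log(m^2/\ul M)+\Lambda_{n+1}$. Its mean is $O(n\log n)$ by Lemma \ref{lem:coarse}. Applying \eqref{eq:var} with $\ell=\pm n^{1/4}\varphi^T\Upsilon H/\tau$ shows that the right side of \eqref{eq:ibp} is $o(n)$.

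Divide by $n+1$ and write $W=(T,Z)=W_{n+1}$. By exchangeability and consistency,
\[
\EE\frac{A_W(\varphi_0f)}{A_Wf}\le\int\varphi_0f_0+o(1)=\EE_0\frac{A_W(\varphi_0f_0)}{A_Wf_0}+o(1).
\]
If $Z=0$, the difference of the two ratios tends to zero by consistency. If $Z>0$ and $T\le1/2$, both equal one. In the remaining case $(T,Z)$ has density $2qS_0$. There, by Bayes' formula, the posterior mean of the ratio on the left is $\bar S_n(1/2,Z)/\bar S_n(T,Z)$.

Put $r_n=\bar S_n/S_0$ and $a_n(y)=a(y)\wedge\bar S_n(1/2,y)$. Dividing by $2q$ and integrating over $(t,y)\in[1/2,1]\times[0,1]$, we obtain the first of the bounds
\[
\EE_0\iint\frac{a_n}{r_n}\le\iint a+o(1),\qquad\EE_0\iint a_nr_n\le\iint a+o(1).
\]
The second follows from consistency, since $\iint aS_f/S_0$ is the integral of a fixed continuous function against $f$. By \eqref{eq:left} and Jensen's inequality, $\EE_0\iint(a-a_n)$ is negligible. Adding the two bounds shows that $\EE_0\iint a_n(r_n+r_n^{-1}-2)$ is negligible. The integrand is nonnegative. So, for an independent uniform point $(t,y)$,
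\begin{equation}\label{eq:mean}
\bar S_n(t,y)-S_0(t,y)\quad\text{is negligible.}
\end{equation}
The same argument proves \eqref{eq:mean} for $\bar S_{n+1}$.

\medskip\noindent{\bf Step 3: from the posterior mean to posterior draws.}
Let $\Delta_j$ be the average of $1\wedge|\bar S_{n+1}-S_0|$ over the right half of row $j$. Let $N_j$ count the $i\le n+1$ with $T_i>1/2$ and an observed mark in that row. The $N_j$ are binomial with bounded means. By Cauchy--Schwarz and \eqref{eq:mean},
\[
\frac1m\EE_0\sum_jN_j\Delta_j\le C\Bigl(\frac1m\EE_0\sum_j\Delta_j\Bigr)^{1/2}
\]
is negligible. By exchangeability, the left side is comparable to the mean of $\Delta_j$ at the row of $Z_{n+1}$, given that $T_{n+1}>1/2$ and $Z_{n+1}>0$. Under this conditioning $W_{n+1}=(t',y)$ has a density bounded below on $[1/2,1]\times[0,1]$, and
\[
\bar S_{n+1}(t,y)=\frac{\EE[S_f(t,y)S_f(t',y)\mid\cD_n]}{\bar S_n(t',y)} .
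\]
Within a row, $\bar S_{n+1}(t,\cdot)$ is constant and $S_0(t,\cdot)$ varies by $o(1)$. Using \eqref{eq:mean} once more, we find that for an independent uniform point $(t,t',y)\in[1/2,1]^2\times[0,1]$,
\begin{equation}\label{eq:second}
\EE[S_f(t,y)S_f(t',y)\mid\cD_n]-S_0(t,y)S_0(t',y)\quad\text{is negligible.}
\end{equation}

Fix $t_0\in(1/2,1)$ and a small $\eps>0$, and recall that $S_f$ increases in $t$. Use \eqref{eq:second} with $t,t'\in[t_0,t_0+\eps]$ to bound the posterior second moment of $S_f(t_0,y)$ from above. Use \eqref{eq:mean} with $t\in[t_0-\eps,t_0]$ to bound its posterior mean from below. Outside a set of $(\cD_n,y)$ of negligible probability, we get $\EE[(S_f-S_0)^2(t_0,y)\mid\cD_n]\le C\eps$. Hence $(S_f-S_0)(t_0,y)$ is negligible. Its negative part is bounded, and its mean is $o(1)$ by consistency. Therefore
\begin{equation}\label{eq:L1}
\EE\int_0^1|S_f(t_0,y)-S_0(t_0,y)|\dd y\quad\text{is negligible.}
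\end{equation}

\medskip\noindent{\bf Step 4: there are no heavy cells.}
Cover $[5/8,7/8]$ by finitely many open intervals $(t,t')$ with $1/2<t<t'<1$ and $t'-t\le\delta/(2\ol M)$. For large $m$, each cell $v\in\cR$ lies in one of the corresponding vertical strips. For one strip put $I_f(y)=S_f(t',y)-S_f(t,y)$, so that $I_{f_0}\le\delta/2$. A cell of the strip with $\theta_v>\delta/m$ forces $I_f>\delta$ on its row. The total mass of such cells is thus at most
\[
\int I_f\ind\{I_f>\delta\}\le2\int|I_f-I_{f_0}|,
\]
whose mean is negligible by \eqref{eq:L1}.\qed

\section{Comparison with the Dirichlet prior}\label{sec:dir}

The Dirichlet prior in the experiments of JMP has equal parameters, with a hyperprior on their common value. Whatever that hyperprior is, the prior is invariant under permutations of the rows. This alone rules out consistency on very fine grids.

\begin{thm}\label{thm:dir}
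For every $\eps>0$ there is a smooth positive $f_0$ with the following property. Let $m_n\ge n^{1+\eps}$, and let $\Pi_n$ be any priors on strictly positive histograms that are invariant under row permutations. Then the posterior is inconsistent for every $g$.
\end{thm}

\begin{proof}
Fix an integer $k>1/\eps$, and take $\delta\in(0,1/4)$ with $\{(1+2\delta)/(1-2\delta)\}^{2k}\le3/2$. Let $\beta:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,1-2\delta]$ and to $1$ on $I=[1-\delta,1]$. Put
\[
f_0(x,y)=1+\tfrac12\beta(x)\cos(\pi y).
\]
Then $|S_0(t,y)/(t\wedge1)-1|\le2\delta$. Let $E$ be the event that no row contains more than $k$ observed marks. We have $\PP_0(E^c)\le m(2n/m)^{k+1}\to0$.

Interchange two rows in the data by translating their marks. This map preserves $E$ and the dominating measure. On $E$ it changes the true density of the data by a factor of at most $3/2$. By invariance of the prior, it also interchanges the two rows in the posterior. Pairing each row with its mirror image in $y=1/2$ gives
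\[
\EE\Bigl[\ind_E\int_{I\times[0,1/2]}f\Bigr]\le\frac32\,\EE\Bigl[\ind_E\int_{I\times[1/2,1]}f\Bigr].
\]
Under consistency, the ratio of these two expectations would tend to $(\pi+1)/(\pi-1)>3/2$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorems \ref{thm:main}, \ref{thm:rate} and \ref{thm:dir} support the proposal of JMP and identify its limit. A graph-Laplacian prior can be used on an arbitrarily fine grid if it gives positive probability to variances below $8\pi$. If all its variances stay above a larger constant, it cannot.

Several questions remain. We have not decided the boundary case $\tau_*=8\pi$ beyond part (a) of Theorem \ref{thm:main}, nor the case $\tau_*>8\pi$ with $m_n/n\to\infty$. The proof of part (c) is by contradiction, so it does not give the size of the bias. It also leaves open whether inconsistency occurs for every inspection density. Finally, we do not claim that the rate in Theorem \ref{thm:rate} is optimal.

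\appendix
\section{Technical proofs}

The following are lattice versions of known fractional moment estimates for multiplicative chaos. See Huang, Rhodes and Vargas (2018) for a free boundary, and David et al.\ (2016) for a point singularity. We include a proof because we need uniformity in $m$ and $L$.

\begin{lem}\label{lem:moments}
Let $\gamma^2=\tau/(2\pi)<4$, and let $p\in(0,1/2]$ satisfy $\vartheta=2-(1+p)\gamma^2/2>0$. Let $4\le L\le m$, and let $\Xi$ be a centred Gaussian vector whose covariance satisfies $\tau G_L\le\Sigma\le\tau G_L+1$ entrywise. Put $\lambda=e^{\Xi-c_L}$. Then, with $C$ depending only on $\tau$ and $p$:
\begin{enumerate}
\item[(i)] $\|\int_\cM\lambda\|_p\le CL^2$;
\item[(ii)] for $r\le\min(1/L,d(\bx)/2)$,
\[
\Bigl\|\int_{|\by-\bx|\le r}e^{\Sigma(\bx,\by)}\lambda(\by)\dd\by\Bigr\|_p\le CL^{-2}(Lr)^\vartheta\bigl(1\wedge Ld(\bx)\bigr)^{-C}.
\]
\end{enumerate}
\end{lem}

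\begin{proof}
Kahane's inequality (Kahane, 1985) states that, for a centred Gaussian vector $V$, weights $a_i\ge0$ and $0<u\le1$, the moment $E(\sum_ia_ie^{V_i-EV_i^2/2})^u$ does not increase when the covariance of $V$ increases entrywise. Compare $\Xi$ with a constant vector of variance $\beta$. If $\Sigma\ge\beta\ge0$ on $B\times B$, we obtain
\begin{equation}\label{eq:kahane}
E\Bigl(\int_B\lambda\Bigr)^u\le\Bigl(\int_BE\lambda\Bigr)^ue^{-u(1-u)\beta/2}.
\end{equation}

(i) Take $u=\min(1,1/\gamma)$, so that $u>1/2\ge p$. By \eqref{eq:G2}, the region $\{d\ge1/L\}$ has bounded expected mass. Cover the rest by Whitney squares, whose side is comparable to their distance from $\partial\cM$, and stop the subdivision at side of order $1/m$. Give a square the dyadic label $(s,t)$, with $s\le t\le1$, if its side is of order $s/L$ and its distance to the nearest corner, truncated to $[1/m,1/L]$, is of order $t/L$. At most $CLt/s$ squares have this label. On each of them, \eqref{eq:G1} and \eqref{eq:G2} give
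\[
E\lambda\le Cs^{-\gamma^2/2}t^{-\gamma^2},\qquad\Sigma\ge2\gamma^2\log\frac1{st}-C .
\]
By \eqref{eq:kahane} and subadditivity,
\[
E\Bigl(\int_\cM\lambda\Bigr)^u\le C+CL\sum_{s\le t\le1}s^{u(2+\gamma^2/2)-u^2\gamma^2-1}\,t^{1-u^2\gamma^2}.
\]
The exponent of $t$ is nonnegative. The exponent of $s$ is $1-\gamma^2/2$ if $\gamma\le1$ and $(2-\gamma)^2/(2\gamma)$ otherwise, so it is positive. The sum is therefore bounded, and $\|\int\lambda\|_p\le\|\int\lambda\|_u\le CL^2$.

(ii) Put $\omega=(1\wedge Ld(\bx))^{-1}$. For $s=2^{-j}r$ consider the annulus $s/2<|\by-\bx|\le s$, and let $\bar s=s\vee m^{-1}$. On this annulus,
\[
E\lambda\le C\omega^C,\qquad e^{\Sigma(\bx,\cdot)}\le C\omega^C(L\bar s)^{-\gamma^2},\qquad\Sigma\ge\gamma^2\log\frac1{L\bar s}-C .
\]
By \eqref{eq:kahane} with $u=p$, its contribution has $p$-norm at most
\[
C\omega^Cs^2(L\bar s)^{-(1+p)\gamma^2/2}\le C\omega^CL^{-2}(Ls)^\vartheta .
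\]
Summing the $p$th powers over $j\ge0$ completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Besag, J. and Mondal, D. (2005). First-order intrinsic autoregressions and the de Wijs process. \emph{Biometrika} 92.

Biskup, M. and Louidor, O. (2018). Full extremal process, cluster law and freezing for the two-dimensional discrete Gaussian free field. \emph{Adv.\ Math.} 330. arXiv:1606.00510.

David, F., Kupiainen, A., Rhodes, R. and Vargas, V. (2016). Liouville quantum gravity on the Riemann sphere. \emph{Comm.\ Math.\ Phys.} 342.

Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Comm.\ Math.\ Phys.} 22.

Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

Ghosh, J. K., Hjort, N. L., Messan, C. and Ramamoorthi, R. V. (2006). Bayesian bivariate survival estimation. \emph{J.\ Statist.\ Plann.\ Inference} 136.

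Groeneboom, P., Jongbloed, G. and Witte, B. (2012a). Smooth plug-in inverse estimators in the current status continuous mark model. \emph{Scand.\ J.\ Stat.} 39. arXiv:1102.1875.

Groeneboom, P., Jongbloed, G. and Witte, B. (2012b). A maximum smoothed likelihood estimator in the current status continuous mark model. \emph{J.\ Nonparametr.\ Stat.} 24. arXiv:1109.1172.

Huang, Y., Rhodes, R. and Vargas, V. (2018). Liouville quantum gravity on the unit disk. \emph{Ann.\ Inst.\ Henri Poincar\'e Probab.\ Stat.} 54.

Hudgens, M. G., Maathuis, M. H. and Gilbert, P. B. (2007). Nonparametric estimation of the joint distribution of a survival time subject to interval censoring and a continuous mark variable. \emph{Biometrics} 63.

Jongbloed, G., van der Meulen, F. and Pang, L. (2019). Bayesian nonparametric estimation in the current status continuous mark model. arXiv:1911.10387.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann.\ Sci.\ Math.\ Qu\'ebec} 9.

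Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. \emph{J.\ Multivariate Anal.} 10.

Katsevich, A. (2026). Discrete to continuum limits in Bayesian inverse problems. arXiv:2607.27408.

Kirichenko, A. and van Zanten, H. (2017). Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. \emph{Electron.\ J.\ Stat.} 11.

Lawler, G. F. and Limic, V. (2010). \emph{Random Walk: A Modern Introduction}. Cambridge University Press.

Maathuis, M. H. and Wellner, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval censored survival times and continuous marks. \emph{Scand.\ J.\ Stat.} 35. arXiv:math/0509084.

Rhodes, R. and Vargas, V. (2014). Gaussian multiplicative chaos and applications: a review. \emph{Probab.\ Surv.} 11. arXiv:1305.6221.

\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J.\ Amer.\ Statist.\ Assoc.} 62.

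Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann.\ Statist.} 5.

\endgroup
\end{document}
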